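\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pf}[1]{\medskip\noindent\underline{Proof of #1}:\par\noindent}
\newcommand{\done}{\hfill$\square$}

\title{Root-$n$ Estimation for the Left-Truncated Cox Cure Model\\
with Error-Prone Onset Dates, under Smooth Survival\\ and Sufficient Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a prevalent cohort, the time from onset to recruitment is often recalled, and an error in it contaminates both the truncation time and the failure time. We study the mixture cure model when the single recalled value is only known to be unbiased with bounded variance, and the onset process is unknown and non-stationary. We assume that follow-up covers a finite cure threshold, and that survival of the uncured is a sufficiently smooth function times a power of the distance to that threshold. Within finitely many strata, truncation and censoring are independent of survival and covariates, and the truncation density is positive at zero with a square-integrable derivative. Under these conditions we construct a root-$n$ consistent, asymptotically normal estimator of the Cox coefficients of bounded covariates, which may themselves carry normal error of known covariance. No error distribution for the dates, validation sample or extrapolation function is used. With $s$ derivatives, the baseline cumulative hazard is estimated at the rate $n^{-s/(2s+1)}$, and so are the logistic cure coefficients if the truncation time stays below the threshold. This rate is minimax over suitable classes, including two-sample problems. Without sufficient follow-up, unbiased reports do not in general identify survival.
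\end{abstract}

\section{Introduction}\label{Intro}

\subsection{Literature Review}

Mixture cure models describe populations in which some subjects never fail. Lu and Ying (2004) developed estimating equations for their transformation version, and Chen et al.\ (2017) treated left-truncation. Chen (2018) combined cure, left-truncation and measurement error. That paper corrects mismeasured covariates by simulation-extrapolation, assuming that the extrapolation function is the true one and that the failure time of the uncured has a finite endpoint.

These methods take the date of onset as exact. In a left-truncated sample, however, onset precedes recruitment and is often obtained from memory. An error in this date moves the failure time, the truncation time and every risk set. Discarding the dates does not solve the problem, because groups with different onset patterns can then appear to have different hazards. This is the onset confounding of Brookmeyer and Gail (1987). De Stavola and Cox (2017) examined the bias caused by a delayed time origin. The closest earlier works are Zhong and Cook (2014) and McVittie et al.\ (2020), which correct for onset error in parametric models. We know of no published root-$n$ estimator when the baseline hazard, the onset process and the error distribution are all unspecified. Deconvolution theory is not encouraging here, since even a known normal error typically gives logarithmic rates (Fan 1991).

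We show that the finite cure threshold, introduced to separate the cured from the uncured, also allows the onset error to be removed. If follow-up covers the threshold, one unbiased report per subject identifies the survival function of the uncured. Under the smoothness and stratified independence conditions of Appendix~\ref{RC}, hazard ratios are estimable at the rate $n^{-1/2}$, also in the presence of the covariate error considered by Chen (2018). We obtain matching upper and lower rates for the baseline and, under a support condition on the truncation time, for the cure coefficients.

Several ingredients have precedents. Our identifying relation is a truncated form of the identity of Kotlarski (1967), in the conditional-mean version of Schennach (2004). Under stationarity it reduces to a consequence of the symmetry between backward and forward recurrence times (Asgharian et al.\ 2006). Covariate error is corrected as in Nakamura (1992). Root-$n$ estimability of a functional of an ill-posed equation is known to depend on a range condition (Severini and Tripathi 2012; Bennett et al.\ 2022). The new steps are a linear equation for the operator that undoes the unknown truncation, and stability estimates for it that prove the range condition from assumptions on the model.

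\subsection{Notation and Models}

Starred variables refer to the population. Let $A^*$ be the time from onset to recruitment, and let $\pi^*$ indicate that a subject is not cured. Put $\wt T=T^*\in(0,\infty)$ if $\pi^*=1$ and $\wt T=\infty$ otherwise. The \emph{cure threshold} $\tau$ is the upper endpoint of $T^*$ among the uncured. Let $X^*$ and $Z^*$ be covariates and let $J^*$ be a stratum label with finitely many values. The logistic/Cox cure model is
\begin{align}
P(\pi^*=1\mid X^*,Z^*,J^*)&=\frac{\exp(\gamma^\top Z^*)}{1+\exp(\gamma^\top Z^*)},\label{logit}\\
P(T^*>t\mid \pi^*=1,X^*,Z^*,J^*)&=\exp\{-\Lambda(t)e^{\beta^\top X^*}\},\label{cox}
\end{align}
with true values $(\beta_0,\gamma_0,\Lambda_0)$. Model (\ref{cox}) is the transformation model with $H=\log\Lambda$ and extreme value errors.

A subject is recruited only if $\wt T>A^*$, which has probability $\alpha$. The variables $(A,T,X,Z,J)$ have the law of $(A^*,\wt T,X^*,Z^*,J^*)$ given this event. The residual life $V=T-A$ and the residual censoring time $C$ are measured from recruitment and are free of onset error. We observe $n$ independent copies of $(Y,\delta,D,W,Z,J)$, where $Y=\min(V,C)$, $\delta=1\{V\le C\}$, and
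\begin{equation}\label{err}
W=X+\eta,\quad \eta\sim N(0,\Sigma_\eta),\qquad E(D\mid A,T,X,Z,J,W)=A .
\end{equation}
Here $D$ is the reported duration. Its error may be skewed or discrete, and its spread may depend on $A$, $T$ and the covariates. The matrix $\Sigma_\eta$ is known and may be singular or zero.

For signed measures on $[0,\infty)$, let $*$ denote convolution, $\iota$ the unit mass at zero, and $\I$ Lebesgue measure. A function is identified with the measure of which it is the density. Define
\[
(\partial b)(da)=a\,b(da),\qquad (b\star f)(t)=\int f(t+a)\,b(da),\quad t\ge0 .
\]
Then $b_1\star(b_2\star f)=(b_1*b_2)\star f$, $\partial(b_1*b_2)=\partial b_1*b_2+b_1*\partial b_2$, and $\partial\I=\I*\I$. We apply $\star$ only to functions vanishing on $[\tau,\infty)$, so identities between measures are needed only on $[0,\tau]$. The norm and inner product of $L^2=L^2[0,\tau]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\langle\phi,b\star f\rangle=\langle\phi*b,f\rangle$.

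\subsection{Organization of This Paper}

Section~\ref{Main} constructs the estimators and states the theorems. Section~\ref{Num} gives an example in closed form, and Section~\ref{Disc} discusses the scope of the results. The conditions and proofs are in the appendices.

\section{Main Results}\label{Main}

\subsection{Corrected Estimating Equations}

Fix a stratum $j$ and omit it from the notation. Let $g$ be the density of $A^*$ in that stratum. A \emph{mark} is a function $\xi=\xi(W,Z)$ for which $E(\xi^2\mid X,Z)$ is bounded. Write $\bar\xi(X,Z)=E(\xi\mid X,Z)$, treat vector marks coordinatewise, and put
\begin{align*}
R^\xi(t)&=\alpha^{-1}g(0)\,E\big[\bar\xi(X^*,Z^*)\,1\{J^*=j,\ t<\wt T<\infty\}\big],\\
Q^\xi(t)&=E\big[\xi\,1\{J=j,\ t<V<\infty\}\big].
\end{align*}
Define $Q^{D\xi}$ in the same way with $D\xi$ in place of $\xi$. Up to a constant, $R^\xi$ is the risk-set average among the uncured in an untruncated cohort with exact dates. It is our target, whereas $Q^\xi$ and $Q^{D\xi}$ can be estimated directly.

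Let $\Gamma=\iota+g'/g(0)$, so that $g/g(0)=\I*\Gamma$. Independent truncation and (\ref{err}) give
\begin{equation}\label{fact}
Q^\xi=(\I*\Gamma)\star R^\xi,\qquad
Q^{D\xi}=\partial(\I*\Gamma)\star R^\xi=\I\star Q^\xi+(\I*\partial\Gamma)\star R^\xi .
\end{equation}
The measure $\Gamma$ has a convolution inverse $B_0=\iota+r_0$ with $r_0\in L^2$, and $R^\xi=-(B_0\star Q^\xi)'$. For a candidate $B=\iota+r$, define
\begin{equation}\label{EE}
U^\xi(B)=\partial B\star Q^\xi+B\star(Q^{D\xi}-\I\star Q^\xi).
\end{equation}
By (\ref{fact}) and the product rule for $\partial$,
\begin{equation}\label{key}
U^\xi(B)=\{\I*\partial(B*\Gamma)\}\star R^\xi .
\end{equation}
Since $\partial\iota=0$, we have $U^\xi(B_0)=0$. This equation is linear in $B$ and its coefficients are observable.

Let $K$ be infinitely differentiable with support in $(0,1)$, $\int K=1$, and $\int a^lK(a)\,da=0$ for $1\le l<s$, where $s$ is the smoothness in (C6). Put $K_h=h^{-1}K(\cdot/h)$, $h_1=n^{-1/11}$ and $h_2=n^{-1/(2s+1)}$. The procedure has four stages.

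\begin{description}
\item[Stage 1] Weighting\\
Let $\wh S_C$ be the Kaplan--Meier estimator of $P(C>\cdot\mid J=j)$. Set
\[
\wh Q^\xi(t)=\frac1n\sum_{i:J_i=j}\frac{\delta_i\,\xi_i\,1\{Y_i>t\}}{\wh S_C(Y_i-)},
\]
and define $\wh Q^{D\xi}$ likewise. Substitution in (\ref{EE}) gives $\wh U^\xi(B)$.

\item[Stage 2] Recovery of the risk sets\\
With $\bar t\ge\tau$ the known follow-up horizon in (C3), let $\wh B=\iota+\wh r$, where $\wh r$ minimizes
\begin{equation}\label{ridge}
n\int_0^{\bar t}\{\wh U^1(\iota+r)(t)\}^2dt+\int_0^{\bar t}r(a)^2da .
\end{equation}
This is a ridge regression. With $\wh\tau=\max\{Y_i:\delta_i=1\}$, define
\[
\wh R^\xi=K_{h_1}'\star\wh B\star\wh Q^\xi,\qquad
\wt R^\xi(t)=(K_{h_2}'\star\wh B\star\wh Q^\xi)(t)-\frac{\{K_{h_2}'\star\wh U^\xi(\wh B)\}(t)}{\wh\tau-t}.
\]
The last term removes the leading pointwise error caused by estimating $B_0$.

\item[Stage 3] Estimation of $\beta$\\
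Restore the index $j$, and let a subscript $+$ denote summation over strata. Put $u_\beta=\exp(\beta^\top W-\beta^\top\Sigma_\eta\beta/2)$. With $w$ and $\mathcal B$ as in (C7), let $\wh\beta$ maximize over $\mathcal B$
\[
\wh L(\beta)=\int w(t)\Big\{-\beta^\top(\wh R_+^{W})'(t)+(\wh R_+^{1})'(t)\log\wh R_+^{u_\beta}(t)\Big\}dt .
\]

\item[Stage 4] Estimation of $\Lambda(\cdot)$ and $\gamma$\\
Set $\wh\Lambda(t)=-\int_0^t d\wt R^1_+/\wt R_+^{u_{\wh\beta}}$. Let $\wh\Gamma_j$ be the convolution inverse of $\wh B_j$, and let $\wh c_j=\int\chi_0(a)\,\wh\Gamma_j([0,a])\,da$, with $\chi_0$ as in (C8). Let $\wh\gamma$ maximize the concave function
\begin{equation}\label{gam}
\gamma\mapsto\sum_j\Big\{\wh c_j\,\gamma^\top\wt R_j^Z(0)-\frac1n\sum_{i:J_i=j}\frac{e^{\gamma^\top Z_i}1\{Y_i>\bar t\}}{\wh S_{C,j}(\bar t)}\Big\}.
\end{equation}
\end{description}
Where an estimator is undefined it may be set arbitrarily. Under the conditions below, this happens with probability tending to zero.

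\subsection{Theoretical Results}

We begin with identification, which needs no smoothness. Covariates are omitted, since the result can be applied conditionally on any that are observed exactly. Let $S(t)=P(\wt T>t)$. By the \emph{data up to $c$} we mean the measures $P(D\in\cdot\,,V>v)$, $0\le v\le c$. They are determined by the observations under independent censoring with $P(C>c)>0$, and they determine the law of the observations, given that of $C$, when $C\le c$. Reports are \emph{unbiased} if $D$ is integrable on $\{V<\infty\}$ and $E(D\mid A,T)=A$.

\begin{theorem}\label{T1}
Consider models in which $P(\pi^*=1)>0$ and $A^*$ is independent of $\wt T$, with a law $G$ whose support contains zero. Let $0<c<\infty$.
\begin{itemize}
\item[(1)] Among models with unbiased reports and $\tau\le c$, the data up to $c$ determine the survival function of the uncured, and they determine $G$ on $[0,\tau)$ up to a factor. Among those that also have $P(A^*<\tau)=1$, they determine the cure fraction.
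\item[(2)] For every $\tau\in(c,\infty]$ there are two models with threshold $\tau$, bounded unbiased reports and $P(A^*<\tau)=1$ that have the same data up to $c$ but different $S(t)$ for all $t\in(0,c]$. For $\tau=\infty$, one pair works for all $c$.
\item[(3)] Among models in which $D-A$ is independent of $(A,T)$, with an arbitrary law, the data up to $c$ determine $S$ on $[0,c]$, whatever $\tau$ is.
\end{itemize}
\end{theorem}

The next theorem does not assume (\ref{logit}) or (\ref{cox}). Put $\varepsilon_n=n^{-s/(2s+1)}$. We call a quantity \emph{asymptotically linear} if it equals the sample average of a fixed, centred, square-integrable function of the observations, plus $o_p(n^{-1/2})$.

\begin{theorem}\label{T2}
Assume (C1)--(C6) of Appendix~\ref{RC}. In each stratum there are random numbers $a_n\stackrel{p}{\to}1$, common to all marks, such that for every mark $\xi$:
\begin{itemize}
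\item[(1)] $\langle\psi,\wh R^\xi-a_nR^\xi\rangle$ is asymptotically linear for every $\psi\in C^{s-2}$ with compact support in $(0,\tau)$;
\item[(2)] $\wt R^\xi(t)-a_nR^\xi(t)=O_p(\varepsilon_n)$ for every $t\in[0,\tau)$.
\end{itemize}
In particular, $\wt R^1(t)/\wt R^1(0)$ estimates the survival function of the uncured in the stratum at the rate $\varepsilon_n$.
\end{theorem}

The factor $a_n$ may converge slowly. It acts as a sampling weight for the stratum, and the Cox estimating equation remains unbiased under such weights. This leads to the main result.

\begin{theorem}\label{T3}
Under (C1)--(C7), the following statements hold as $n\to\infty$:
\begin{itemize}
\item[(1)] $\sqrt n(\wh\beta-\beta_0)\stackrel{d}{\to}N(0,\mathcal I^{-1}\Omega\,\mathcal I^{-1})$, where $\mathcal I$ and $\Omega$ are given in Appendix~\ref{PF};
\item[(2)] $\wh\Lambda(t)-\Lambda_0(t)=O_p(\varepsilon_n)$ for every $t\in[0,\tau)$;
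\item[(3)] if (C8) also holds, then $\wh\gamma-\gamma_0=O_p(\varepsilon_n)$;
\item[(4)] the bounds in (2) and (3) are uniform over each class $\mathcal P$ defined in Appendix~\ref{RC}.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T4}
Suppose that $\mathcal P$ contains a model with the following properties. It satisfies the bounds defining $\mathcal P$ with $M/2$ in place of $M$; $D-A$ is standard normal and independent of the other variables; $\Lambda_0'(0)>0$; and $e^{\beta_0^\top X^*}=d^\top Z^*$ almost surely for some vector $d$. Then for each $t\in(0,\tau)$ there is $c_0>0$ such that, for all large $n$,
\[
\inf_{\wh\Lambda}\sup_{P\in\mathcal P}P\{|\wh\Lambda(t)-\Lambda(t)|\ge c_0\varepsilon_n\}\ge\tfrac14,\qquad
\inf_{\wh\gamma}\sup_{P\in\mathcal P}P\{|\wh\gamma-\gamma|\ge c_0\varepsilon_n\}\ge\tfrac14,
\]
where the infima run over all estimators. This remains true when $\beta$, the truncation densities and the law of the report error are known.
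\end{theorem}

The condition involving $d$ holds for every $\beta_0$ in the two-sample problem, where $X^*\in\{0,1\}$ and $Z^*=(1,X^*)^\top$. It holds at $\beta_0=0$ in every design in which $Z^*$ has an intercept.

\section{Numerical Illustration}\label{Num}

The figures in this section are exact population values. No simulation was run.

Let $T^*$ be uniform on $(0,1)$ and let $A^*$ be exponential with rate $\nu$. Then $B_0=\iota+\nu\I$. With $x=1-t$, and up to a common factor,
\[
R^1(t)=x,\qquad Q^1(t)=(\nu x-1+e^{-\nu x})/\nu^2 .
\]
An analysis that assumes stationarity and uses only residual times targets the survival function $(1-e^{-\nu x})/(1-e^{-\nu})$. At $t=0.5$ this is $0.622$ for $\nu=1$ and $0.924$ for $\nu=5$, whereas the true value is $0.5$. Two groups with these onset rates have, among the uncured, residual hazards $1.718$ and $1.239$ at recruitment. The ratio is $1.39$, although the true hazard ratio is one.

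For a constant $r$, formula (\ref{key}) gives $U^1(\iota+r\I)=(r-\nu)\,\I\star Q^D$ for every distribution of unbiased reports. The root is $r=\nu$, and $-(B_0\star Q^1)'=x$ is the correct curve in both groups.

\section{Discussion}\label{Disc}

Under Conditions (C1)--(C7), one unbiased onset report suffices for root-$n$ estimation of hazard ratios, even when the onset densities are unknown and differ between the groups being compared. Intervals can be obtained without estimating $\Omega$. Split the sample into a fixed number of equal parts and form the Student interval from the separate estimates. By Theorem~\ref{T3}(1), this is asymptotically valid for any contrast with positive limiting variance.

The results have several limits. Our smoothness and independence conditions are stronger than those of Chen (2018), although we need neither exact dates nor a known extrapolation function. We do not claim that $\wh\beta$ is efficient or that the smoothness threshold in (C6) is minimal. The influence function involves high derivatives of $w$, so the variance may be large. Theorem~\ref{T4} is a worst-case statement and leaves room for faster rates at particular designs. Finally, Theorem~\ref{T2} covers any transformation model satisfying (C6), but we have derived a regression estimator only for proportional hazards.

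\appendix
\section{Regularity Conditions}\label{RC}

Throughout, $M$ is a finite constant.
\begin{itemize}
\item[(C1)] Each stratum has positive probability. Given $J^*$, $A^*$ is independent of $(\wt T,X^*,Z^*)$. The error $\eta$ is independent of $(A,T,X,Z,J)$.
\item[(C2)] Model (\ref{err}) holds, and $E\{(D-A)^2\mid A,T,X,Z,J,W\}\le M$.
\item[(C3)] Given $J$, $C$ is independent of $(A,T,X,Z,D,W)$. There is a known finite $\bar t\ge\tau$ with $P(C>\bar t\mid J)\ge1/M$.
\item[(C4)] $|X^*|,|Z^*|\le M$, and $1/M\le P(\pi^*=1\mid X^*,Z^*,J^*)\le1-1/M$.
\item[(C5)] In stratum $j$, the law of $A^*$ has an absolutely continuous density $g_j$ on $[0,\tau]$, with $g_j(0)\ge1/M$ and $\|g_j'\|\le M$.
\item[(C6)] For $0\le t<\tau$,
\[
P(T^*>t\mid\pi^*=1,X^*,Z^*,J^*)=(1-t/\tau)^{\kappa}e^{-\ell(t)} .
\]
The exponent $\kappa\in[0,\bar\kappa]$ and the function $\ell$ may depend on $(X^*,Z^*,J^*)$. Moreover $\ell(0)=0$ and $\|\ell\|_{C^s[0,\tau]}\le M$ for an integer $s\ge\bar\kappa+6$.
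\item[(C7)] Models (\ref{logit}) and (\ref{cox}) hold, $\beta_0$ is interior to a known compact convex set $\mathcal B$, and $\mathrm{var}(X^*)$ and $E(Z^*Z^{*\top})$ are nonsingular. The chosen weight $w\ge0$ is infinitely differentiable with compact support in $(0,\tau)$, and $\int w\,d\Lambda_0>0$.
\item[(C8)] $P(A^*\le\bar a)=1$ for some $\bar a<\tau$. The chosen infinitely differentiable function $\chi_0$ equals one on $[0,\bar a]$ and vanishes on $[\tau,\infty)$.
\end{itemize}
In (C6), $\kappa=0$ gives an atom at the threshold and $\kappa=1$ gives a density with a positive limit there. Under (\ref{cox}), $\kappa=\kappa_0e^{\beta_0^\top X^*}$ for a constant $\kappa_0$. The estimators do not use the values of $\tau$ or $\kappa$. Condition (C8) is used only for $\gamma$, because failures carry no information on the mass of $A^*$ beyond $\tau$.

To define a class $\mathcal P$, fix $\tau,\bar t,s,\bar\kappa,M,\Sigma_\eta,\mathcal B,w,\bar a,\chi_0$ and a reference law of $(X^*,Z^*,J^*)$. The class consists of all models satisfying (C1)--(C8) for which the covariate law has a density in $[1/M,M]$ with respect to the reference law, $\beta_0$ is at distance at least $1/M$ from the boundary of $\mathcal B$, and $\int w\,d\Lambda_0\ge1/M$.

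\section{Proofs of the Theorems}\label{PF}
\setcounter{equation}{0}
\renewcommand\theequation{B.\arabic{equation}}

We write $\Lap b(z)=\int e^{-za}b(da)$, and $\lesssim$ for inequality up to a constant.

\pf{Theorem~\ref{T1} (1)}
Since zero is in the support of $G$, $\tau$ is the upper endpoint of the finite values of $V$, and so is determined. Let $F$ be the law of $\tau-T^*$ among the uncured. It is carried by $[0,\tau)$ and its support contains zero. Restrict $G$ to $[0,\tau)$. The data determine the following measures on $[0,\tau)$:
\[
\mu_0(dx)=P(\tau-V\in dx),\quad \mu_1(dx)=E(D;\tau-V\in dx),\quad \mu_2=\partial\mu_0-\mu_1 .
\]
Up to a common factor, they are the restrictions of $G*F$, $\partial G*F$ and $G*\partial F$. As real $z\to\infty$, restriction changes each Laplace transform by $O(e^{-\tau z})$, while $\Lap G(z)\Lap F(z)\gtrsim e^{-\epsilon z}$ for every $\epsilon>0$. Hence
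\[
-(\log\Lap G)'(z)=\Lap\mu_1(z)/\Lap\mu_0(z)+O(e^{-(\tau-\epsilon)z}).
\]
If $(G_1,F_1)$ gives the same data, integration shows that $\Lap G/\Lap G_1$ converges to some $k\in(0,\infty)$, and that $\Lap(G-kG_1)(z)=O(e^{-(\tau-\epsilon)z})$. Thus $e^{(\tau-\epsilon)z}\Lap(G-kG_1)(z)$ is entire of exponential type and bounded on the imaginary axis and the positive real axis. By the Phragm\'en--Lindel\"of principle it is bounded on the right half-plane. The Paley--Wiener theorem then gives $G=kG_1$ on $[0,\tau-\epsilon)$, for every $\epsilon$.

The same argument with $\mu_2$ shows that $F$ and $F_1$ are proportional, hence equal. If $P(A^*<\tau)=1$, then $G$ is determined. So is $p=P(\pi^*=1)$, because $P(V>c)/P(V\le c)=(1-p)/\{p\,(G*F)([0,\tau))\}$.

\pf{Theorem~\ref{T1} (2)}
Take $\bar a>0$ with $c+\bar a<\tau$, and $p\in(0,1)$. Let the uncured have survival function $e^{-t}$ on $[0,c+\bar a]$, continued so that its endpoint is $\tau$. If $\tau=\infty$, use $e^{-t}$ throughout. Let $G$ be uniform on $[0,\bar a]$ and put $m=\int ae^{-a}dG/\int e^{-a}dG$.

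The functions $1$, $a$, $(a-m)e^{-a}$ and $e^{-a}$ are linearly independent. A small perturbation $G_1$ of $G$ can therefore preserve the integrals of the first three and change that of the fourth. Choose $p_1\ne p$ so that $k=p(1-p)^{-1}\int e^{-a}dG$ is also preserved. For $v\le c$, both models then have the same values of
\[
\frac{\int S(a+v)G(da)}{1-p}=1+ke^{-v},\qquad
\frac{\int aS(a+v)G(da)}{1-p}=\int a\,dG+mke^{-v}.
\]
So they share $P(V>v)$ and $E(A;V>v)$. Let $D\in\{0,\bar a\}$ with $P(D=\bar a\mid A,T)=A/\bar a$. These two functions then determine the data up to $c$, but $S(t)=1-p(1-e^{-t})$ differs between the models.

\pf{Theorem~\ref{T1} (3)}
Put $m_v(da)=S(a+v)G(da)$. Then $\alpha P(D\in\cdot\,,V>v)$ is the convolution of $m_v$ with the error law. Let $S_1,G_1,m_{1,v}$ belong to another model with the same data. Both error characteristic functions are nonzero near the origin, so the Fourier transform of $m_v*m_{1,0}-m_{1,v}*m_0$ vanishes there. This measure is carried by $[0,\infty)$, so its transform is the continuous boundary value of a function analytic in a half-plane. The measure is therefore zero. Divide its mass on $[0,x]$ by $(G*G_1)([0,x])>0$ and let $x\downarrow0$. Right-continuity and $S(0)=S_1(0)=1$ give $S(v)=S_1(v)$.\done

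\medskip\noindent\underline{Preliminaries for Theorem~\ref{T2}}:\par\noindent
Fix a stratum and put $N=\lceil\bar\kappa\rceil+2$, so that $s\ge N+4$. If $r\in L^2$ and $z=2\|r\|^2+1$, then $\int_0^\tau e^{-za}|r(a)|da\le1/2$. By the Neumann series, $\iota+r$ has an inverse on $[0,\tau]$ of total variation at most $2e^{z\tau}$. This inverse is again $\iota$ plus an element of $L^2$. In particular $B_0$ exists.

Let $\Xi$ consist of $1$, the coordinates of $W$ and $Z$, any one further mark, and $u_\beta$ with its first two derivatives for $\beta$ in a compact set. Then
\begin{equation}\label{emp}
\sup_{\xi\in\Xi}\big(\|\wh Q^\xi-Q^\xi\|_\infty+\|\wh Q^{D\xi}-Q^{D\xi}\|_\infty\big)=O_p(n^{-1/2}).
\end{equation}
With the true censoring survival function $S_C$ in place of $\wh S_C$, this is the maximal inequality for a class with finite uniform entropy integral and square-integrable envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). By (C3) and (C4), $P(Y>\bar t,J=j)>0$. Hence $\sup_{t\le\bar t}|\wh S_C-S_C|=O_p(n^{-1/2})$, which gives (\ref{emp}). For fixed $\phi\in L^2$, the inner products of $\phi$ with $\wh Q^\xi-Q^\xi$ and $\wh Q^{D\xi}-Q^{D\xi}$ are asymptotically linear, by the functional delta method for the Kaplan--Meier estimator (van der Vaart 1998, Chapter 20).

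We now reverse time. Let $\check f(x)=f(\tau-x)$, which vanishes for $x\le0$. The reversal of $b\star f$ is $b*\check f$ on $[0,\tau]$.

\begin{lemma}\label{L1}
There is $q\in L^2$ with $q*\check R^1=\I^{*N}$ on $[0,\tau]$. For every mark $\xi$, integer $l\ge1$ and finite signed measure $b$ on $[0,\tau]$,
\[
\|b*\I*\check R^\xi\|+\|b*\partial^l\check R^\xi\|\lesssim\|b*\I*\check R^1\| .
\]
The constant does not depend on $b$, and depends on $\xi$ only through $\sup|\bar\xi|$.
\end{lemma}

\pf{Lemma~\ref{L1}}
Let $f\in C^N[0,\infty)$ have compact support, and let $0\le\kappa\le\bar\kappa$. For $\mathrm{Re}\,z\ge1$ we claim that
\begin{equation}\label{watson}
\int_0^\infty e^{-zx}x^\kappa f(x)dx=c_\kappa f(0)z^{-\kappa-1}+O(\|f\|_{C^N}|z|^{-\kappa-2}),
\end{equation}
where $c_\kappa=\int_0^\infty x^\kappa e^{-x}dx$. The Taylor polynomial of $f$ at zero of degree $N-1$ can be integrated exactly, and gives terms of the stated form. If $f_1$ is the Taylor remainder, the $i$th derivative of $x^\kappa f_1(x)$ is $O(x^{\kappa+N-i})$ on $(0,\infty)$ for $i\le N$. Integrating by parts $N$ times bounds its contribution by $O(|z|^{-N})$. Since $N\ge\kappa+2$, the claim follows.

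By (C4) and (C6), $\check R^\xi(x)=E_j\{\bar\xi\,x^\kappa f(x)\}$ on $(0,\tau]$. Here $E_j$ averages over the population covariates in the stratum, $f$ is bounded in $C^s$, and $f(0)$ is bounded below by a positive constant. Extend each $f$, by a bounded linear extension, to a $C^s$ function supported in $[0,\tau+1]$. This extends $\check R^\xi$. Put $v(z)=E_j|z|^{-\kappa-1}$. Applying (\ref{watson}) to $f$ and to $x^lf$ gives
\[
|\Lap\check R^\xi(z)|+|z|\,|\Lap(\partial^l\check R^\xi)(z)|\lesssim v(z).
\]

Let $\kappa_*$ be the essential infimum of $\kappa$ in the stratum. We have $v(z)\ge P_j(\kappa\le\kappa_*+1/4)|z|^{-\kappa_*-5/4}$. So the event $\kappa>\kappa_*+1/2$ contributes $O(|z|^{-1/4}v(z))$ both to $v$ and to $\Lap\check R^1$. Off this event, the arguments of $z^{-\kappa-1}$ and $z^{-\kappa_*-1}$ differ by at most $\pi/4$, so the leading terms in (\ref{watson}) cannot cancel. For some $z_0\ge1$, therefore,
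\[
|\Lap\check R^1(z)|\gtrsim v(z)\ge|z|^{-\bar\kappa-1},\qquad \mathrm{Re}\,z\ge z_0 .
\]

On this half-plane $z^{-N}/\Lap\check R^1(z)$ is analytic and $O(|z|^{-1})$. The Paley--Wiener theorem gives $q$. The ratios $\Lap\check R^\xi/\Lap\check R^1$ and $z\Lap(\partial^l\check R^\xi)/\Lap\check R^1$ are bounded and analytic there. They define bounded operators on $L^2([0,\infty),e^{-2z_0x}dx)$ that commute with right shifts. Their output on $[0,\tau]$ thus depends only on their input on $[0,\tau]$, and they are bounded on $L^2$. Applying them to $b*\I*\check R^1$ proves the inequality.\done

\medskip
Let $\mathcal T$ be the space of functions in $C^{N+2}[0,\infty)$ that vanish on $[\tau,\infty)$, and fix $\chi\in\mathcal T$ with $\chi(0)=1$. For $B=\iota+r$ with $r\in L^2$, put
\[
\rho=B*\Gamma,\qquad a(B)=\int\chi\,d\rho,\qquad \sigma=\rho-a(B)\iota,\qquad U=U^1(B).
\]
By (\ref{key}) and Lemma~\ref{L1},
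\begin{equation}\label{dom}
\|U^\xi(B)\|+\|\partial\rho*\partial^l\check R^\xi\|\lesssim\|U\|,\qquad l\ge1 .
\end{equation}

\begin{lemma}\label{L2}
(a) There is a bounded linear map $\mathsf T:\mathcal T\to L^2$, not depending on $B$, such that $\int\psi\,d\sigma=\langle\mathsf T\psi,U\rangle$.

(b) Let $t_1<\tau$ and let $K$ be any infinitely differentiable function with support in $(0,1)$. Uniformly in $B$, $h\le1$, $t\in[0,t_1]$ and $\xi\in\Xi$,
\[
\Big|(\sigma\star K_h\star R^\xi)(t)-\frac{\{K_h'\star U^\xi(B)\}(t)}{\tau-t}\Big|\lesssim h^{-1/2}\|U\| .
\]
\end{lemma}

\pf{Lemma~\ref{L2}}
(a) The function $\phi(a)=\{\psi(a)-\psi(0)\chi(a)\}/a$ vanishes on $[\tau,\infty)$ and has $\|\phi\|_{C^{N+1}}\lesssim\|\psi\|_{C^{N+2}}$. By (\ref{key}), $q*\check U=\I^{*(N+1)}*\partial\rho$. Repeated integration by parts gives
\[
\int\psi\,d\sigma=\int\phi\,d(\partial\rho)=(-1)^{N+1}\langle\phi^{(N+1)},q*\check U\rangle,
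\]
which has the required form.

(b) Put $x=\tau-t$, $\Phi=K_h*\check R^\xi$ and $m=2N+6$. Multiply the identity
\[
1=\sum_{l=0}^{m-1}\frac{a(x-a)^l}{x^{l+1}}+\frac{(x-a)^m}{x^m}
\]
by $\Phi(x-a)$ and integrate against $\sigma(da)$. Since $\partial\sigma=\partial\rho$,
\begin{equation}\label{expand}
(\sigma*\Phi)(x)=\sum_{l=0}^{m-1}\frac{(\partial\rho*\partial^l\Phi)(x)}{x^{l+1}}+\frac{(\sigma*\partial^m\Phi)(x)}{x^m}.
\end{equation}
As $K_h=K_h'*\I$, the term $l=0$ is the one subtracted in the lemma. For the others we use $\partial^l\Phi=\sum_{i=0}^l\binom li\partial^iK_h*\partial^{l-i}\check R^\xi$.

Let $1\le l<m$. By the Cauchy--Schwarz inequality and (\ref{dom}), a term with $i<l$ contributes at most a constant times $\|\partial^iK_h\|\,\|U\|\lesssim h^{-1/2}\|U\|$. The term $i=l$ is the convolution of $(\partial^lK_h)'$ with the reversal of $U^\xi(B)$. It obeys the same bound, because $\|(\partial^lK_h)'\|\lesssim h^{l-3/2}$.

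In $\partial^m\Phi$, each term has $i\ge N+3$ or $m-i\ge N+3$. In the first case, the derivatives of $\partial^iK_h$ up to order $N+2$ are bounded in $L^1$. In the second, $\partial^{m-i}\check R^\xi$ is $C^{N+2}$ across zero. Hence $a\mapsto\partial^m\Phi(x-a)$ is bounded in $\mathcal T$, uniformly in $h$ and $x$. By (a), the last term of (\ref{expand}) is $O(\|U\|)$.\done

\medskip
From now on $\rho$, $\sigma$ and $U$ are evaluated at $B=\wh B$, and $a_n=a(\wh B)$.

\begin{lemma}\label{L3}
(a) $\|\wh r\|=O_p(1)$, $\|U\|=O_p(n^{-1/2})$ and $a_n\stackrel{p}{\to}1$.

(b) $\|\mathcal C(\wh r-r_0)\|=o_p(1)$ for every compact operator $\mathcal C$ on $L^2$.

(c) $\langle\phi,U\rangle=-\langle\phi,\wh U^1(B_0)\rangle+o_p(n^{-1/2})$ for every $\phi\in L^2$.
\end{lemma}

\pf{Lemma~\ref{L3}}
All empirical curves vanish on $[\tau,\infty)$. Hence $\wh r$ vanishes there, and (\ref{ridge}) is a problem in $L^2$. Let $\mathcal A$ and $\wh{\mathcal A}$ be the linear parts of $r\mapsto U^1(\iota+r)$ and $r\mapsto\wh U^1(\iota+r)$. By (\ref{emp}), $\wh{\mathcal A}-\mathcal A$ has operator norm $O_p(n^{-1/2})$, and $\|\wh U^1(B_0)\|=O_p(n^{-1/2})$. Also
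\begin{equation}\label{resid}
U=\mathcal A(\wh r-r_0)=\wh U^1(\wh B)-\wh U^1(B_0)-(\wh{\mathcal A}-\mathcal A)(\wh r-r_0).
\end{equation}

(a) The criterion (\ref{ridge}) is $O_p(1)$ at $r_0$, hence also at $\wh r$. So $\|\wh r\|=O_p(1)$ and $\|\wh U^1(\wh B)\|=O_p(n^{-1/2})$, and (\ref{resid}) bounds $\|U\|$. Next, $\rho-\iota$ has a density of $L^2$ norm $O_p(1)$. Lemma~\ref{L2}(a) with $\psi=\chi(\cdot/\epsilon)$, $\epsilon\le1$, gives
\[
|a_n-1|\lesssim\epsilon^{1/2}\|\rho-\iota\|+\epsilon^{-N-2}\|U\| .
\]
Let $n\to\infty$ and then $\epsilon\to0$.

(b) In reversed time, $\mathcal Ar=\I*\check R^1*\partial(r*\Gamma)$. The map $r\mapsto r*\Gamma$ is invertible on $L^2$, and $\partial$ is injective with dense range. Convolution with $\I*\check R^1$ is also injective with dense range, because $q*\I*\check R^1=\I^{*(N+1)}$. Thus $\mathcal A$ and its adjoint $\mathcal A^*$ both have dense range. By (a), $\langle f,\wh r-r_0\rangle=o_p(1)$ for $f$ in the range of $\mathcal A^*$. Since $\|\wh r\|=O_p(1)$, this extends to all $f\in L^2$. Approximating $\mathcal C$ by operators of finite rank proves (b).

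(c) The normal equation of (\ref{ridge}) is $\wh{\mathcal A}^*\wh U^1(\wh B)=-\wh r/n$. For $f\in L^2$ it gives
\[
\langle\mathcal Af,\wh U^1(\wh B)\rangle=-n^{-1}\langle f,\wh r\rangle-\langle(\wh{\mathcal A}-\mathcal A)f,\wh U^1(\wh B)\rangle=O_p(n^{-1}).
\]
By density and $\|\wh U^1(\wh B)\|=O_p(n^{-1/2})$, we get $\langle\phi,\wh U^1(\wh B)\rangle=o_p(n^{-1/2})$ for every $\phi$. With $e_1=\wh Q^1-Q^1$ and $e_2=\wh Q^D-Q^D-\I\star e_1$,
\[
\langle\phi,(\wh{\mathcal A}-\mathcal A)(\wh r-r_0)\rangle=\langle\phi*\partial(\wh r-r_0),e_1\rangle+\langle\phi*(\wh r-r_0),e_2\rangle .
\]
Convolution with $\phi$ is compact on $L^2$, so this is $o_p(n^{-1/2})$ by (b) and (\ref{emp}). Now use (\ref{resid}).\done

\pf{Theorem~\ref{T2} (1)}
Put $\zeta_h^\xi=K_h'\star(\wh Q^\xi-Q^\xi)$, and define $\zeta_h^{D\xi}$ likewise. By (\ref{fact}),
\begin{equation}\label{three}
K_h'\star\wh B\star\wh Q^\xi-a_nR^\xi=\wh B\star\zeta_h^\xi+\sigma\star K_h\star R^\xi+a_n(K_h\star R^\xi-R^\xi).
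\end{equation}
On $[0,t_1]$, $t_1<\tau$, the last term is $O_p(h^s)$ and its derivative is $O_p(h^{s-1})$. Take $h=h_1$, for which $h^s=o(n^{-1/2})$, and pair (\ref{three}) with $\psi$.

The first term gives $\langle\psi'*K_h*\wh B,\wh Q^\xi-Q^\xi\rangle$. By Lemma~\ref{L3}(a,b), $\psi'*K_h*\wh B\to\psi'*B_0$ in $L^2$, in probability. The second term gives $\int\Psi_h\,d\sigma$, where $\Psi_h(a)=\int(\psi*K_h)(t-a)R^\xi(t)dt$. As $s-2\ge N+2$, $\Psi_h$ converges in $\mathcal T$ to $\Psi(a)=\int\psi(t-a)R^\xi(t)dt$. Lemmas~\ref{L2}(a) and~\ref{L3}(c) yield
\begin{equation}\label{lin}
\langle\psi,\wh R^\xi-a_nR^\xi\rangle=\langle\psi'*B_0,\wh Q^\xi-Q^\xi\rangle-\langle\mathsf T\Psi,\wh U^1(B_0)\rangle+o_p(n^{-1/2}).
\end{equation}
Both terms are fixed bounded linear functionals of the errors in (\ref{emp}), and so are asymptotically linear. Using only norm bounds, the same calculation shows that
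\begin{equation}\label{unif}
|\langle\psi,\wh R^\xi-a_nR^\xi\rangle|\le\|\psi\|_{C^{N+2}}\,O_p(n^{-1/2}),
\end{equation}
simultaneously for all $\psi$ supported in a fixed compact subset of $(0,\tau)$.

\pf{Theorem~\ref{T2} (2)}
Take $h=h_2$, so that $(nh)^{-1/2}=h^s=\varepsilon_n$. The function $K_h'\star\wh Q^\xi$ is a weighted average of $\xi_iK_h(Y_i-t)$. The finite values of $V$ have a bounded density, so with the true censoring weights this average has variance $O\{(nh)^{-1}\}$, uniformly in $t$. By (C2), the same holds for $D\xi$. Estimating the weights adds $O_p(n^{-1/2})$. Hence $\zeta_h^\xi$ and $\zeta_h^{D\xi}$ are $O_p(\varepsilon_n)$ at each fixed $t$ and in $L^2$. Since $\|\wh r\star f\|_\infty\le\|\wh r\|\,\|f\|$, the same is true of $\wh B\star\zeta_h^\xi$ and of
\[
K_h'\star\{\wh U^\xi(\wh B)-U^\xi(\wh B)\}=\partial\wh B\star\zeta_h^\xi+\wh B\star\{\zeta_h^{D\xi}-K_h\star(\wh Q^\xi-Q^\xi)\}.
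\]
By Lemmas~\ref{L2}(b) and~\ref{L3}(a), the middle term of (\ref{three}) is therefore $\{K_h'\star\wh U^\xi(\wh B)\}(t)/(\tau-t)+O_p(\varepsilon_n)$.

It remains to replace $\tau$ by $\wh\tau$. Conditions (C5) and (C6) give $Q^1(\tau-x)\gtrsim x^{\bar\kappa+1}$ for small $x$. So $\tau-\wh\tau=O_p(n^{-1/(\bar\kappa+1)})=O_p(h)$. By (\ref{emp}) and (\ref{dom}), $\|\wh U^\xi(\wh B)\|=O_p(n^{-1/2})$, whence $\|K_h'\star\wh U^\xi(\wh B)\|_\infty=O_p(n^{-1/2}h^{-3/2})$. The replacement thus costs $O_p(\varepsilon_n)$. This proves (2), and also the same bound in $L^2[0,t_1]$.\done

\medskip
We need one cruder bound. By the Cauchy--Schwarz inequality and Lemma~\ref{L2}(b), the first two terms of (\ref{three}) and the correction term of $\wt R^\xi$ are $O_p(n^{-1/2}h^{-3/2})$, uniformly on $[0,t_1]$ and over $\Xi$. Differentiating a convolution in $t$ replaces $K$ by $-h^{-1}K'$, to which the same bounds apply. For both bandwidths, $n^{-1/2}h^{-5/2}+h^{s-1}=O(n^{-3/11})$. Therefore
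\begin{equation}\label{crude}
\sup_{\xi\in\Xi}\big(\|\wh R^\xi-a_nR^\xi\|_{C^1[0,t_1]}+\|\wt R^\xi-a_nR^\xi\|_{C^1[0,t_1]}\big)=O_p(n^{-3/11}).
\end{equation}

\pf{Theorem~\ref{T3} (1)}
For a vector $a$ of positive stratum weights, put $R_a^\xi=\sum_ja_jR_j^\xi$. Let $a_n$ now denote the vector of the factors from Theorem~\ref{T2}. Write $\lambda_0=\Lambda_0'$, $u=u_{\beta_0}$, and $\dot u$ for the gradient of $u_\beta$ at $\beta_0$. Since $E(u_\beta\mid X,Z)=e^{\beta^\top X}$, model (\ref{cox}) gives, for every $a$,
\begin{equation}\label{coxid}
-(R_a^1)'=\lambda_0R_a^u,\qquad -(R_a^W)'=\lambda_0R_a^{\dot u}.
\end{equation}

Let $L$ be $\wh L$ with $R_+$ in place of $\wh R_+$. By (\ref{crude}), $\wh L$ and its first two derivatives converge in probability to those of $L$, uniformly on $\mathcal B$. By (\ref{coxid}), $\nabla L(\beta_0)=0$. Moreover
\[
-\nabla^2L(\beta)=\int w(t)\,\mathrm{var}_{t,\beta}(X^*)\,R_+^u(t)\,d\Lambda_0(t),
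\]
where the variance is taken under the population law of the covariates reweighted by $g_{J^*}(0)e^{\beta^\top X^*}P(t<\wt T<\infty\mid X^*,Z^*,J^*)$. These weights are bounded above and away from zero on the support of $w$. By (C7), $L$ is strongly concave on $\mathcal B$. Hence $\wh\beta$ is consistent and $\mathcal I=-\nabla^2L(\beta_0)$ is nonsingular.

The score is
\[
\nabla\wh L(\beta_0)=\int w\big\{-(\wh R_+^W)'+(\wh R_+^1)'\,\wh R_+^{\dot u}/\wh R_+^u\big\}dt .
\]
By (\ref{coxid}), it vanishes exactly when $\wh R_+$ is replaced by $R_{a_n}$. We expand around that point. Put $\Delta^\xi=\wh R_+^\xi-R_{a_n}^\xi$ and $\bar X_a=R_a^{\dot u}/R_a^u$. By (\ref{crude}), the quadratic remainder is $O_p(n^{-6/11})$. After integration by parts,
\begin{equation}\label{score}
\nabla\wh L(\beta_0)=\int\big\{w'\Delta^W-(w\bar X_{a_n})'\Delta^1-w\lambda_0\Delta^{\dot u}+w\lambda_0\bar X_{a_n}\Delta^u\big\}dt+O_p(n^{-6/11}).
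\end{equation}
On the support of $w$, $\bar X_{a_n}$ converges in probability in $C^s$ to $\bar X=R_+^{\dot u}/R_+^u$. By (\ref{unif}), replacing it by $\bar X$ costs $o_p(n^{-1/2})$. The test functions are then fixed and of class $C^{s-1}$. Applying (\ref{lin}) in each stratum shows that (\ref{score}) is asymptotically linear. Let $\Omega$ be the covariance matrix of its influence function. The central limit theorem and a Taylor expansion of $\nabla\wh L(\wh\beta)=0$ prove (1).

\pf{Theorem~\ref{T3} (2)}
By (1) and (\ref{crude}), replacing $\wh\beta$ by $\beta_0$ in $\wh\Lambda(t)$ costs $O_p(n^{-1/2})$. By (\ref{coxid}), $\Lambda_0(t)=-\int_0^tdR^1_{a_n}/R^u_{a_n}$. With $\Delta^\xi=\wt R_+^\xi-R^\xi_{a_n}$, expansion and integration by parts give
\[
\wh\Lambda(t)-\Lambda_0(t)=-\Big[\frac{\Delta^1}{R^u_{a_n}}\Big]_0^t+\int_0^t\Big\{\Delta^1\Big(\frac1{R^u_{a_n}}\Big)'-\frac{\lambda_0\Delta^u}{R^u_{a_n}}\Big\}dv+O_p(n^{-1/2}).
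\]
Each term is $O_p(\varepsilon_n)$, by Theorem~\ref{T2}(2) and its $L^2$ version.

\pf{Theorem~\ref{T3} (3)}
In a fixed stratum, $\rho*\wh\Gamma=\Gamma$. By (C8),
\[
\frac1{g(0)}=\int\chi_0\,d(\I*\Gamma)=\int\Psi\,d\rho,\qquad \Psi(a)=\int\chi_0(a+v)\,\wh\Gamma([0,v])\,dv .
\]
The total variation of $\wh\Gamma$ on $[0,\tau]$ is $O_p(1)$, so $\Psi$ is $O_p(1)$ in $\mathcal T$. Also $\Psi(0)=\wh c$. Lemma~\ref{L2}(a) gives $a_n\wh c=1/g(0)+O_p(n^{-1/2})$. By Theorem~\ref{T2}(2),
\[
\sum_j\wh c_j\wt R_j^Z(0)=\alpha^{-1}E(Z^*\pi^*)+O_p(\varepsilon_n).
\]
Cured subjects are never truncated, and $V>\bar t$ exactly when $V=\infty$. The subtracted part of (\ref{gam}) therefore estimates $\alpha^{-1}E\{e^{\gamma^\top Z^*}(1-\pi^*)\}$, together with its derivatives, at the rate $n^{-1/2}$ locally uniformly in $\gamma$. By (\ref{logit}), $E(Z^*\pi^*)=E\{Z^*e^{\gamma_0^\top Z^*}(1-\pi^*)\}$. So the concave function (\ref{gam}) has gradient $O_p(\varepsilon_n)$ at $\gamma_0$, and its Hessian converges near $\gamma_0$ to a negative definite limit. This proves (3).

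\pf{Theorem~\ref{T3} (4)}
Parts (b) and (c) of Lemma~\ref{L3} served only for asymptotic linearity. All rate bounds, including $\wh\beta-\beta_0=O_p(n^{-1/2})$ through (\ref{unif}) and (\ref{score}), follow from explicit inequalities. Their constants are controlled by the quantities fixed in $\mathcal P$ and by a lower bound on $P_j(\kappa\le\kappa_*+1/4)$ in Lemma~\ref{L1}. That lower bound is also uniform. Indeed, $x\mapsto\kappa_0e^{\beta_0^\top x}$ is uniformly Lipschitz on $\{|x|\le M\}$. In each stratum, balls of a fixed radius centred in the compact support of $X^*$ have reference probability bounded away from zero.\done

\pf{Theorem~\ref{T4}}
Let $\Pi$ be the covariate law of the stated model. Let $p_0$ be its probability of being uncured and $S_0$ its survival function of the uncured, both given the covariates. Put $\theta=e^{\beta_0^\top X^*}=d^\top Z^*$ and $h=h_2$. Take a smooth nondecreasing $\vartheta$ with $\vartheta(0)=0$ and $\vartheta=1$ on $[1,\infty)$. For a small fixed $\epsilon>0$, define a second model by
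\[
\Lambda_1=\Lambda_0+\epsilon h^s\vartheta(\cdot/h),\qquad \gamma_1=\gamma_0+\epsilon h^sd,\qquad d\Pi_1\propto\frac{1-p_0}{1-p_1}\,d\Pi,
\]
where $p_1$ is given by (\ref{logit}) at $\gamma_1$. All other components are unchanged. For small $\epsilon$ and large $n$, this model lies in $\mathcal P$.

It suffices to compare the laws of $(D,V,X,Z,J)$, since the observations arise from these variables by the same randomization in both models. Omit the normalizing constants. The two measures then agree on $V=\infty$. On $V<\infty$, the second is obtained from the first by replacing $S_0$ with $S_0+\Delta$, where
\[
\Delta(t)=S_0(t)\big[\exp\{\epsilon h^s\theta(1-\vartheta(t/h))\}-1\big].
\]
This function vanishes for $t\ge h$, and $|\Delta|\lesssim\epsilon h^s$.

Let $\varphi$ be the standard normal density. Given the covariates, the densities at $(D,V)=(y,v)$ differ by $p_0$ times
\[
-\int g(a)\varphi(y-a)\Delta'(a+v)da=g(0)\varphi(y)\Delta(v)+\int_0^h\frac{d}{da}\{g(a)\varphi(y-a)\}\,\Delta(a+v)da .
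\]
This is zero for $v\ge h$. For $v<h$ its absolute value is $\lesssim\epsilon h^s(1+|y|)e^{|y|}\varphi(y)$. Since $g(0)>0$ and $\Lambda_0'(0)>0$, the first density is $\gtrsim e^{-|y|}\varphi(y)$ for $v<h$. The chi-square integral between the two measures is thus $\lesssim\epsilon^2h^{2s+1}=\epsilon^2/n$, and so is their squared Hellinger distance. Normalizing the measures changes this bound only by a constant factor.

For small $\epsilon$, the two laws of the whole sample are therefore within total variation distance $1/2$. On the other hand, $\Lambda_1(t)-\Lambda_0(t)=\epsilon\varepsilon_n$ once $h\le t$, and $|\gamma_1-\gamma_0|=\epsilon|d|\varepsilon_n$ with $d\ne0$. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) completes the proof.\done

\begin{thebibliography}{99}

\bibitem{AWZ} Asgharian, M., Wolfson, D. B. and Zhang, X. (2006). Checking stationarity of the incidence rate using prevalent cohort survival data. {\em Statistics in Medicine}, 25, 1751--1767.

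\bibitem{Ben} Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

\bibitem{BG} Brookmeyer, R. and Gail, M. H. (1987). Biases in prevalent cohorts. {\em Biometrics}, 43, 739--749.

\bibitem{Chen17} Chen, C.-M., Shen, P.-S., Wei, J. C.-C. and Lin, L. (2017). A semiparametric mixture cure survival model for left-truncated and right-censored data. {\em Biometrical Journal}, 59, 270--290.

\bibitem{Chen18} Chen, L.-P. (2018). Semiparametric estimation for cure survival model with left-truncated and right-censored data and covariate measurement error. arXiv preprint, December 2018.

\bibitem{DC} De Stavola, B. L. and Cox, D. R. (2017). Detecting bias arising from delayed recording of time. {\em Journal of the Royal Statistical Society, Series C}, 66, 1065--1073.

\bibitem{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Annals of Statistics}, 19, 1257--1272.

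\bibitem{Kot} Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. {\em Pacific Journal of Mathematics}, 20, 69--76.

\bibitem{LY} Lu, W. and Ying, Z. (2004). On semiparametric transformation cure models. {\em Biometrika}, 91, 331--343.

\bibitem{MWS} McVittie, J. H., Wolfson, D. B. and Stephens, D. A. (2020). Parametric modelling of prevalent cohort data with uncertainty in the measurement of the initial onset date. {\em Lifetime Data Analysis}, 26, 389--401.

\bibitem{Nak} Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. {\em Biometrics}, 48, 829--838.

\bibitem{Sch} Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. {\em Econometrica}, 72, 33--75.

\bibitem{ST} Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. {\em Journal of Econometrics}, 170, 491--498.

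\bibitem{Tsy} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{vdV} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press, New York.

\bibitem{vdVW} van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{ZC} Zhong, Y. and Cook, R. J. (2014). Measurement error for age of onset in prevalent cohort studies. {\em Applied Mathematics}, 5, 1672--1683.

\end{thebibliography}
\end{document}
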